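# Trajectory Tracking under Input Delay and Lipschitz Matched Uncertainty: Two-Sided Error Bounds by the Area of the Reference Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to one logarithmic factor, how much tracking error must be incurred while an uncertainty is learned under input delay. The plant is control-affine, with globally Lipschitz dynamics and a global strong control contraction metric. Its state is measured exactly, the delay $h>0$ is known, and the uncertainty is matched, bounded and $L$-Lipschitz. The reference is any bounded feasible trajectory with bounded acceleration and with speed bounded away from zero. The plant starts on the reference, with the uncertainty known at that one point. We show that the least worst-case value of $\int_0^T\|x-x^\star\|dt$, over deterministic causal controllers with a sufficiently large fixed input bound, lies between constant multiples of $LhA$ and $LhA(1+\log(T/h))$. Here $A$ is the box-counting area of the path traced by the reference up to time $T\ge h$. Both orders occur. The total error can be kept finite if the path has upper box dimension below two, and cannot if this dimension is above two. If it is above one, no such controller achieves exponential convergence for all uncertainties, however short the delay.

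**Index Terms**—Learning-based control; input delay; contraction metrics; limits of feedback

## I. Introduction

An autonomous system can deal with an unknown force in two ways: it can estimate the present value of the force, or it can learn the force as a function of the state. Zhao et al. [1] combine the two and prove exponential convergence to a planned trajectory, even with a poor learned model. Their simulations indicate that learning becomes important when the input is delayed, a case outside their theorem. The controller must then cancel the uncertainty at a state that has not yet been reached.

This raises three questions. Can exponential convergence be retained under delay? How much does learning gain? Which planned trajectories are hard to follow? This paper addresses all three through one geometric quantity, the area of the planned path.

### A. Related Work

*Contraction theory* [2] and control contraction metrics (CCMs) [3] yield tracking controllers for nonlinear and possibly underactuated systems. They have been combined with disturbance estimation [4] and with learned models [1], [5]. These guarantees concern undelayed inputs. $\mathcal L_1$ adaptive control [6] obtains a delay margin by low-pass filtering the estimate, which leaves a residual term in its performance bounds.

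*Control under input delay* usually relies on prediction [7], which extends to unknown delays [8]. For linearly parameterized matched uncertainty, Boffi, Tu and Slotine [9] prove $\tilde O(k\sqrt T)$ regret under a $k$-step delay. Their result is stochastic and assumes a state-independent regressor.

*Nonparametric uncertainty* has been studied mainly in discrete time. Xie and Guo [10] found the critical Lipschitz constant for scalar stabilization, using nearest-neighbor cancellation and an adversary that constructs the plant as the trajectory unfolds. Liu [11] treats the vector case. Calliess [12] gives tracking guarantees for Lipschitz interpolation, and Ho et al. [13] bound the number of mistakes of controllers built on consistent models. In online regression, covering numbers bound sums of nearest-neighbor distances [14]. The cumulative $q$th-power loss for Lipschitz functions is bounded when $q$ exceeds the input dimension and unbounded when it is smaller [15].

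The lower bounds in [10], [11], [15] concern stabilizability or a worst-case input sequence. To our knowledge, no earlier result gives nearly matching bounds for each prescribed reference.

*Statement of Contributions*: Let $N_T(\delta)$ be the least number of closed balls of radius $\delta$ that cover $x^\star([0,T])$. Define the box-counting area
$$A_h(T)\triangleq\sup_{0<\delta\le h}\delta^2N_T(\delta).$$
In the setting of the abstract, made precise in Section II, we prove that the minimax integrated error $J(T)$ satisfies
$$c\,Lh\,A_h(T)\le J(T)\le C\,Lh\int_0^h\delta N_T(\delta)\,d\delta\le C\,Lh\,A_h(T)\Big(1+\log\frac Th\Big).\tag{1}$$
The delay need not be small, and no excitation condition is imposed. The upper bound holds with any learning tool that fits the data within the prior Lipschitz and magnitude bounds. The lower bound holds even if the controller knows the whole reference and leaves it in order to explore.

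This work starts from the architecture of [1], but includes the delay in the analysis and compares against all admissible controllers. The upper bound joins ideas from [1], [3], [7] with a covering argument in the manner of [14]. The lower bound uses a sequential adversary, as in [10].

The main difficulty is that a reference may creep into new territory, always staying extremely close to its own past. Lemma 4, the principal new tool, shows that creeping cannot reduce the total error below the order of the area.

*Notations*. $\|\cdot\|$ is the Euclidean norm, $\|z\|_\infty=\max_i|z_i|$, and $\mathbb B(x,r)$ is an open ball. For a signal, $\|\cdot\|_p$ is the $L^p(0,T)$ norm and $*$ is convolution on $[0,\infty)$. We write $\langle X\rangle=X+X^\top$, $\partial_gM=\sum_i g_i\,\partial M/\partial x_i$ and $s_+=\max\{s,0\}$. The symbol $\iota$ denotes a fixed unit vector in $\mathbb R^m$, and $\asymp$ means equality up to constant factors.

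## II. Preliminaries and Problem Setting

Consider the system
$$\dot x(t)=f(x(t))+B(x(t))\big(a(t)+d(x(t))\big),\qquad a(t)\triangleq u(t-h),\tag{2}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and only $d$ is unknown. The applied input $a$ is known and bounded on $[0,h)$. The state is measured exactly and continuously.

**Assumption 1.** The functions $f$ and $B=[b_1,\dots,b_m]$ are smooth. The Jacobian of $f$, the matrix $B$ and the first derivatives of $B$ are bounded on $\mathbb R^n$. Moreover, $B^\top B\ge\beta^2I$ for some $\beta>0$.

**Assumption 2.** The uncertainty belongs to $\mathcal D(L,b_d)$, the set of $L$-Lipschitz maps $\mathbb R^n\to\mathbb R^m$ bounded by $b_d$, where $L,b_d>0$ are known.

Under these assumptions, each bounded measurable input produces a unique solution for all time.

### A. Learning Uncertain Dynamics

Let $t_k\triangleq kh$ and $I_k\triangleq[t_k,t_{k+1})$. We have $d(x)=B^\dagger(x)(\dot x-f(x))-a$ almost everywhere, where $B^\dagger$ is the pseudoinverse, and $d(x(\cdot))$ is continuous. Hence, for $k\ge1$, the values of $d$ on $x([0,t_k])$ are available at time $t_k$. Set $\hat d_0\triangleq0$.

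**Assumption 3.** At each $t_k$ with $k\ge1$, the learning tool returns $\hat d_k\in\mathcal D(L,b_d)$ such that $\|\hat d_k-d\|\le\eta$ on $x([0,t_k])$, for a fixed $\eta\ge0$.

*Remark 1.* Only the training error is constrained. One can always achieve $\eta=0$ by extending the data with Kirszbraun's theorem and projecting the values onto the ball of radius $b_d$. A clipped spectrally normalized network [16] with Lipschitz bound $L$ and training error $\eta$ also qualifies.

### B. Problem Setting

A *reference* is a bounded solution of $\dot x^\star=f(x^\star)+B(x^\star)u^\star$ on $[0,\infty)$, with $u^\star$ bounded and continuous. A trajectory planned with a learned model has this form once the model is absorbed into $u^\star$. Write $e\triangleq x-x^\star$ and $\Gamma_T\triangleq x^\star([0,T])$. The whole path is $\Gamma_\infty$, with covering numbers $N_\infty(\delta)$.

A reference is *regular* if, for some $v_0,\kappa>0$, we have $\|\dot x^\star\|\ge v_0$ and $\dot x^\star$ is $\kappa$-Lipschitz. Self-intersections are allowed. Regularity and boundedness force $n\ge2$, and Taylor's formula gives
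$$\|x^\star(t)-x^\star(s)\|\ge\tfrac12v_0|t-s|\quad\text{whenever }|t-s|\le v_0/\kappa.\tag{3}$$

An *admissible controller* is a deterministic rule that produces a measurable input with $\|u\|\le\bar u$, where $u(t)$ depends on the state only through $x|_{[0,t]}$. It may use all problem data except $d$, including the entire reference. The closed loop is solved one interval $I_k$ at a time. Induction over these intervals and uniqueness of solutions give the following property.

**(P)** If $d$ is changed only outside $x([0,\sigma])$, then $x$ is unchanged on $[0,\sigma]$ and $a$ is unchanged on $[0,\sigma+h]$.

To isolate the cost of learning, define the *nominal start* by $x(0)=x^\star(0)$ and $a=u^\star$ on $I_0$. Let $\mathcal D_0\triangleq\{d\in\mathcal D(L,b_d):d(x^\star(0))=0\}$. For the nominal start, set
$$J(T)\triangleq\inf_{\text{admissible controllers}}\ \sup_{d\in\mathcal D_0}\ \int_0^T\|e(t)\|\,dt .$$

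Throughout, $h\le\bar h$ and $L\le\bar L$ for arbitrary fixed $\bar h,\bar L$. The positive constants $c,C$ may change from line to line. They may depend on $\bar h,\bar L,b_d$, the nominal system and its CCM, bounds on $x^\star$ and $u^\star$, and $v_0,\kappa$. In Section III they may also depend on bounds for the initial data, and in Section IV on $\bar u$. Unless stated otherwise, they do not depend on $T,h,L,\eta,d$ or any other feature of the reference.

### C. CCM for the Nominal Dynamics

**Assumption 4.** There are a smooth symmetric $M(x)$ and constants $\alpha_1,\alpha_2,\lambda,\mu>0$ such that, on $\mathbb R^n$, $\alpha_1I\le M\le\alpha_2I$ and
$$\Big\langle M\frac{\partial f}{\partial x}\Big\rangle+\partial_fM-\mu MBB^\top M\le-2\lambda M,\qquad\Big\langle M\frac{\partial b_i}{\partial x}\Big\rangle+\partial_{b_i}M=0\quad(1\le i\le m).\tag{4}$$

This is a global version of the strong CCM condition of [1], [3]. Let $\rho$ be the Riemannian distance of $M$, which is equivalent to the Euclidean distance. Part (a) of the next lemma is the construction of [3].

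**Lemma 1.** *Suppose Assumptions 1 and 4 hold.*

*(a) For any initial time $s$ and state $z(s)$, there is a continuous input $v$ such that the solution of $\dot z=f(z)+B(z)v$ satisfies, for all $t\ge s$,*
$$\rho(z(t),x^\star(t))\le \mathrm e^{-\lambda(t-s)}\rho(z(s),x^\star(s)),\qquad\|v(t)-u^\star(t)\|\le C\rho(z(s),x^\star(s)).$$

*(b) Let $\dot z=f(z)+B(z)v$ and $\dot y=f(y)+B(y)v+\chi$, with $v$ and $\chi$ measurable and locally bounded. For a constant $\Lambda\ge0$ independent of $v$, and all $t\ge s$,*
$$\rho(y(t),z(t))\le \mathrm e^{\Lambda(t-s)}\Big(\rho(y(s),z(s))+\sqrt{\alpha_2}\int_s^t\|\chi\|\Big).$$

*Proof.* (a) Put $K=-\frac\mu2B^\top M$. Let $\gamma(s,\cdot):[0,1]\to\mathbb R^n$ be a minimizing geodesic from $x^\star(s)$ to $z(s)$. Evolve it by
$$\partial_t\gamma=f(\gamma)+B(\gamma)U,\qquad U(t,r)=u^\star(t)+\int_0^rK(\gamma)\,\partial_{r'}\gamma\,dr'.$$
This is an ordinary differential equation in $C^1([0,1];\mathbb R^n)$ whose right side is Lipschitz on bounded sets, and $\gamma(t,0)=x^\star(t)$. The tangent $\varphi=\partial_r\gamma$ obeys
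$$\dot\varphi=\Big(\frac{\partial f}{\partial x}+\sum_iU_i\frac{\partial b_i}{\partial x}+BK\Big)\varphi .$$
By (4), $\frac d{dt}\varphi^\top M\varphi\le-2\lambda\varphi^\top M\varphi$. The solution therefore stays bounded in $C^1$ and exists for all time, and its length decays at rate $\lambda$. Take $z=\gamma(\cdot,1)$ and $v=U(\cdot,1)$, and note that $K$ is bounded.

(b) By (4), every solution $\varphi$ of the variational equation with input $v$ satisfies
$$\tfrac d{dt}\varphi^\top M\varphi\le\mu\|B^\top M\varphi\|^2\le2\Lambda\varphi^\top M\varphi .$$
Thus the nominal flow $\Psi_{t,r}$ expands lengths by at most $\mathrm e^{\Lambda(t-r)}$. The curve $r\mapsto\Psi_{t,r}(y(r))$ joins $\Psi_{t,s}(y(s))$ to $y(t)$ and has velocity $D\Psi_{t,r}\,\chi(r)$. The triangle inequality completes the proof. ∎

## III. Contraction Control under Learned Dynamics and Input Delay

### A. The Control Law

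We split the applied input into a nominal input $v$, a learned feedforward term $q$ and a disturbance estimate $\check w$:
$$a=v-q-\theta\check w .$$
The constant $\theta\in\{0,1\}$ is specified in Lemma 2. Define
$$w\triangleq d(x)-q,\qquad W(t)\triangleq\int_0^t(w-\check w),\qquad y\triangleq x-\theta B(x)W,$$
with $w=0$ at negative times. On $I_0$, set $v=u^\star$, $q=u^\star-a$ and $\check w=0$. At each time $t_k$, $k\ge0$, the controller selects $a$ on $I_{k+1}$ as follows.

1. *Estimation.* Set $\check w=h^{-1}\int_{I_{k-1}}w$ on $I_{k+1}$.
2. *Contraction.* Solve $\dot z_k=f(z_k)+B(z_k)v$ on $I_k$ from $z_k(t_k)=y(t_k)$. Extend $v$ and $z_k$ to $I_{k+1}$ by Lemma 1(a).
3. *Feedforward.* Solve $\dot{\hat x}_k=f(\hat x_k)+B(\hat x_k)(a+\hat d_k(\hat x_k))$ on $I_k$ from $\hat x_k(t_k)=x(t_k)$. On $I_{k+1}$, continue with $\dot{\hat x}_k=f(\hat x_k)+B(\hat x_k)(v-\theta\check w)$ and set $q=\hat d_k(\hat x_k)$.

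Each step uses only information available at $t_k$.

### B. From Model Errors to Tracking Errors

The distance from the state to its own past is
$$\nu(t)\triangleq\operatorname{dist}\big(x(t),\,x([0,(t-2h)_+])\big).$$
Let $\omega_0\triangleq\|d(x(0))\|+\sup_{I_0}\|a-u^\star\|$, and define
$$\zeta(t)\triangleq\eta+2L\nu(t)+\omega_0\mathbf 1_{[0,2h]}(t),\qquad\Phi_h(t)\triangleq\mathbf 1_{[0,5h]}(t)+h\,\mathrm e^{-\lambda t}.$$
Note that $\int_0^\infty\Phi_h\le Ch$.

**Lemma 2.** *Suppose Assumptions 1–4 hold. There is a constant $h_0>0$ with the following property. If $\theta=1$ for $h\le h_0$ and $\theta=0$ otherwise, then $\|u\|\le C$, $\|\dot x\|\le C$, and*
$$\|e(t)\|\le C\mathrm e^{-\lambda t}\|e(0)\|+C(\Phi_h*\zeta)(t).\tag{5}$$

*Proof.* The signals $w,\check w,q$ are bounded by a constant, because $d$ and $\hat d_k$ are. For $t\in I_k$,
$$W(t)=\int_{t_{k-1}}^tw+\Big(1-\frac{t-t_k}h\Big)\int_{I_{k-2}}w,\qquad\text{so}\qquad\|W(t)\|\le\int_{t-3h}^t\|w\|\le Ch.\tag{6}$$
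Since $\dot x=f(x)+B(x)(v+w-\theta\check w)$, we have $\dot y=f(y)+B(y)v+\chi$, where
$$\chi=\begin{cases}B(x)w,&\theta=0,\\ f(x)-f(y)+(B(x)-B(y))v-(\partial_{\dot x}B)W,&\theta=1.\end{cases}$$

Let $g_k=\rho(z_k(t_{k+1}),x^\star(t_{k+1}))$. Apply Lemma 1(b) to $y,z_k$ on $I_k$ and to $z_{k+1},z_k$ on $I_{k+1}$. Together with Lemma 1(a), this gives
$$g_{k+1}\le \mathrm e^{-\lambda h}g_k+C\int_{I_k}\|\chi\|.$$
For $t\in I_{k+1}$, the same lemma gives
$$\rho(y(t),x^\star(t))\le g_k+C\int_{t_k}^t\|\chi\|,\qquad\|v(t)-u^\star(t)\|\le Cg_k.$$
On $I_0$ we have $v=u^\star$, so Lemma 1(b) compares $y$ and $z_0$ directly with $x^\star$. In particular, $g_0\le C\|e(0)\|$. Iterating yields
$$\|y(t)-x^\star(t)\|+\|v(t)-u^\star(t)\|\le C\mathrm e^{-\lambda t}\|e(0)\|+C\int_0^t\mathrm e^{-\lambda(t-s)}\|\chi(s)\|ds.\tag{7}$$

Let $S$ be the supremum of the left side of (7) over a finite interval $[0,t]$. If $\theta=0$, then $\chi$ is bounded, so $S\le C$. If $\theta=1$, then $\|v\|+\|\dot x\|\le C(1+S)$, so $\|\chi\|\le C(1+S)\|W\|$. By (6) and (7),
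$$S\le C+C'h(1+S)$$
for a constant $C'$. Taking $h_0=1/(2C')$ again gives $S\le C$. This proves the bounds on $u$ and $\dot x$.

For $\theta=1$, we now have $\|\chi\|+\|x-y\|\le C\|W\|$. For $\theta=0$, we have $x=y$ and $1\le h/h_0$. In both cases, (6) and (7) give
$$\|e(t)\|\le C\mathrm e^{-\lambda t}\|e(0)\|+C\int_{t-3h}^t\|w\|+Ch\int_0^t\mathrm e^{-\lambda(t-s)}\|w(s)\|ds.\tag{8}$$

It remains to bound $w$. For $s\in[t_k,t_{k+2}]$, we have $\|(d-\hat d_k)(x(s))\|\le\zeta(s)$. When $k\ge1$, this holds because $d-\hat d_k$ is $2L$-Lipschitz and $(s-2h)_+\le t_k$. When $k=0$, it follows from the definition of $\omega_0$.

On this interval, $\hat x_k$ follows the vector field $f+B(a+\hat d_k)$, which is $C$-Lipschitz. The state $x$ follows the same field with the forcing $B(x)(d-\hat d_k)(x)$. Gronwall's inequality gives $\|x(t)-\hat x_k(t)\|\le C\int_{t_k}^t\zeta$. Since $w=d(x)-\hat d_k(\hat x_k)$ on $I_{k+1}$,
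$$\|w(t)\|\le\zeta(t)+C\int_{(t-2h)_+}^t\zeta .$$
This also holds on $I_0$, where $\|w\|\le\omega_0+L\nu$. Substitution into (8) proves (5). ∎

### C. Guaranteed Trajectory Tracking

Tracking errors carry the state to unvisited places, which cause further errors. The next lemma shows that the gain from $e$ to $\nu$ can be made arbitrarily small at the price of an additive term. This is why no small-gain condition on $Lh$ is needed.

**Lemma 3.** *In the setting of Lemma 2, let $p\ge1$ and $R\ge1$. With $C$ depending also on $p$ and $R$,*
$$\|\nu\|_p\le\frac{\|e\|_p}R+C\Big(\int_0^h\delta^{p-1}N_T(\delta)\,d\delta\Big)^{1/p}.$$
*If the reference is regular, $\delta^{p-1}$ can be replaced by $\delta^p$.*

*Proof.* Let $Z_\delta=\{t\in[0,T]:\nu(t)>\delta,\ \|e(t)\|\le R\delta\}$. The set $x(Z_\delta)$ lies within $R\delta$ of $\Gamma_T$, so it is covered by $CN_T(\delta)$ cells of diameter at most $\delta$.

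By the definition of $\nu$, two times in $Z_\delta$ whose states share a cell differ by less than $2h$. Hence $Z_\delta$ has measure $|Z_\delta|\le CN_T(\delta)$.

At the times belonging to one cell, $x^\star$ lies in a set of diameter at most $(2R+1)\delta$. If the reference is regular, split the corresponding time interval of length $2h$ into at most $C$ pieces on which (3) applies. These times then have measure at most $C\delta$, so $|Z_\delta|\le C\delta N_T(\delta)$.

Finally, $\nu\le C'h$ for some constant $C'\ge1$, because $\dot x$ is bounded. Therefore
$$\|\nu\|_p^p=\int_0^{C'h}p\delta^{p-1}|\{\nu>\delta\}|\,d\delta\le\frac{\|e\|_p^p}{R^p}+\int_0^{C'h}p\delta^{p-1}|Z_\delta|\,d\delta .$$
Rescaling $\delta$ and using that $N_T$ is nonincreasing replaces $C'h$ by $h$. ∎

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $E_0\triangleq\|e(0)\|+h\omega_0$. The controller of Section III-A, with $\theta$ as in Lemma 2, uses a bounded input and has the following properties.*

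*(a) For every reference and all $t\ge0$,*
$$\|e(t)\|\le CE_0\mathrm e^{-\lambda t}+Ch(Lh+\eta).$$

*(b) For every reference, $e(t)\to0$ if $\eta=0$.*

*(c) For every regular reference and all $T>0$,*
$$\int_0^T\|e\|\,dt\le C\Big(E_0+h\eta T+Lh\int_0^h\delta N_T(\delta)\,d\delta\Big).$$

*Proof.* Part (a) follows from (5) and $\nu\le Ch$.

By (5) and Young's inequality,
$$\|e\|_p\le C(E_0+h\eta T^{1/p})+C'Lh\|\nu\|_p.$$
Apply Lemma 3 with $R=1+2C'\bar L\bar h$, and absorb the multiple of $\|e\|_p$ into the left side. Taking $p=1$ proves (c).

For (b), take $p=n+1$. Since $N_T(\delta)\le C\delta^{-n}$ for $\delta\le h$, the norm $\|e\|_{n+1}$ is bounded uniformly in $T$. As $e$ is Lipschitz, it tends to zero. ∎

## IV. Limits on Tracking under Input Delay

In this section the reference is regular and the start is nominal. Let $V\triangleq\sup\|\dot x^\star\|$ and $\kappa_0\triangleq\kappa/v_0^2$. Put $\ell\triangleq c_1h$, where the constant $c_1\le1/5$ is small enough that $2\ell\le v_0/\kappa$ and that the two requirements in the proof of Lemma 5 hold. Then choose a constant $c_0\le1$ such that every $\delta\le c_0h$ satisfies
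$$\delta\le v_0\ell/9,\qquad\kappa_0\delta\le1/(4\sqrt n),\qquad\bar L\delta\le b_d.\tag{9}$$

### A. Fresh Balls along the Reference

A *fresh family at scale $\delta$* is a finite collection of times $\tau_j\in[\ell,T-3\ell]$ and radii $r_j\in(0,\delta]$, with centers $x_j^\star\triangleq x^\star(\tau_j)$, such that

- the balls $\mathbb B(x_j^\star,2r_j)$ are pairwise disjoint, and
- $\operatorname{dist}(x_j^\star,\Gamma_{\tau_j-\ell})\ge4r_j$ for every $j$.

The radii may all be far smaller than $\delta$. Nevertheless, their squares can always be made to account for the area at scale $\delta$.

**Lemma 4.** *For every regular reference, $T\ge h$ and $0<\delta\le c_0h$, there is a fresh family at scale $\delta$ with*
$$\sum_jr_j^2\ge c\,\delta^2N_T(\delta).$$

*Proof.* *Step 1: selection.* For $t\in[\ell,T-3\ell]$, put
$$r(t)=\tfrac14\min\{\delta,\ \operatorname{dist}(x^\star(t),\Gamma_{t-\ell})\}.$$
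We use the Vitali covering lemma [17, Thm. 1.2]: a family of balls with bounded radii has a disjoint subfamily such that each original ball meets a selected ball of at least half its radius. Apply it to the balls $\mathbb B(x^\star(t),2r(t))$ with $r(t)>0$. We obtain countably many times $\tau_j$, with $r_j=r(\tau_j)$, such that every $t$ with $r(t)>0$ has an index $j$ satisfying
$$r(t)\le2r_j,\qquad\|x^\star(t)-x_j^\star\|\le6r_j.\tag{10}$$
Every finite subfamily is fresh.

*Step 2: a barrier whose minima lie on fixed hyperplanes.* Let $\varepsilon=\delta/(2\sqrt n)$, and define
$$F(z)=\begin{cases}\min\{\varepsilon,\ \|z\|_\infty-\kappa_0\|z\|^2\},&\|z\|\le\delta,\\ \varepsilon,&\|z\|>\delta.\end{cases}$$
By (9), $F=\varepsilon$ on the sphere $\|z\|=\delta$, $F$ is $2$-Lipschitz, and $0\le F(z)\le\|z\|$. Let $H$ be the union of the hyperplanes $\{z_i=\pm z_k\}$, $i\ne k$.

Fix $\xi\in\mathbb R^n$ and write $z(t)=x^\star(t)-\xi$. We claim that if $F(z(\cdot))$ has a local minimum at $\tau>0$ with value below $\varepsilon$, then $z(\tau)\in H$.

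Otherwise, one coordinate of $z(\tau)$ is strictly largest in absolute value. Near $\tau$ we then have $F(z(t))=\pm z_i(t)-\kappa_0\|z(t)\|^2$, with a fixed index and sign. This function has a Lipschitz derivative, and its second derivative is almost everywhere at most
$$\kappa-2\kappa_0v_0^2+2\kappa_0\delta\kappa\le-\kappa/2 .$$
It is thus strictly concave and has no local minimum. This proves the claim.

*Step 3: each level of the barrier is charged to a selected ball.* Let $\Xi$ be the set of points $\xi$ such that
$$\operatorname{dist}(\xi,\Gamma_T)<\varepsilon/2,\qquad\operatorname{dist}\big(\xi,\ x^\star([0,\ell]\cup[T-3\ell,T])\big)>\delta.$$
Fix $\xi\in\Xi$ and a level $s\in(\varepsilon/2,\varepsilon)$. The set $\{t\in[0,T]:F(z(t))<s\}$ is nonempty and lies in $(\ell,T-3\ell)$. Let $t'$ be its infimum. Then $F(z(\cdot))\ge s$ on $[0,t']$, with equality at $t'$, so $\|z(t')\|<\delta$.

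By (3) and (9), $\|z(t'+\ell/2)\|>\delta$. The minimum of $F(z(\cdot))$ over $[t',t'+\ell/2]$ is therefore below $s$ and is attained at an interior time $\tau$. We have $\tau\in(\ell,T-3\ell)$, and $z(\tau)\in H$ by Step 2.

Since $\tau-\ell<t'$, we have $F(\cdot-\xi)\ge s$ on $\Gamma_{\tau-\ell}$. The Lipschitz bound on $F$, together with $s<\delta$, gives
$$0<s-F(z(\tau))\le8r(\tau).$$
Choose $j$ for $\tau$ according to (10). Then
$$|s-F(x_j^\star-\xi)|\le28r_j,$$
and $\xi$ belongs to
$$\Xi_j\triangleq\{\xi:\ \|x_j^\star-\xi\|\le3\delta,\ \operatorname{dist}(x_j^\star-\xi,H)\le6r_j\}.$$
Thus $(\varepsilon/2,\varepsilon)$ is covered by intervals of length $56r_j$, one for each $j$ with $\xi\in\Xi_j$. Consequently,
$$\varepsilon/2\le56\sum_jr_j\mathbf 1_{\Xi_j}(\xi)\qquad\text{for all }\xi\in\Xi.\tag{11}$$

*Step 4: averaging over $\xi$.* As $H$ is a finite union of hyperplanes, $\operatorname{vol}\Xi_j\le Cr_j\delta^{n-1}$. Integrating (11) gives
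$$\sum_jr_j^2\ge c\,\delta^{2-n}\operatorname{vol}\Xi .$$
A maximal subset of $\Gamma_T$ with mutual distances above $\delta$ has at least $N_T(\delta)$ points, and the balls of radius $\varepsilon/2$ around them are disjoint. The $\delta$-neighborhood of the two end pieces has volume at most $C\ell\delta^{n-1}$. Hence, for constants $c_2,C_2$,
$$\operatorname{vol}\Xi\ge c_2\delta^nN_T(\delta)-C_2\ell\delta^{n-1}.$$
If $c_2\delta N_T(\delta)\ge2C_2\ell$, a sufficiently large finite subfamily proves the lemma.

Otherwise, $\delta^2N_T(\delta)\le C\ell\delta$. In this case take instead times in $[\ell,2\ell]$ spaced $8\delta/v_0$ apart, all with radius $\delta$. This family is fresh by (3) and (9), and $\sum_jr_j^2\ge v_0\ell\delta/8$. ∎

*Remark 2.* With a Euclidean barrier, the closest approach to $\xi$ would lie on a hyperplane that depends on the direction of travel. The barrier $F$ confines all closest approaches to the single set $\xi+H$. This keeps $\Xi_j$ thin even when the path crosses the $j$th ball in many directions.

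### B. An Uncertainty Hidden in the Fresh Balls

A controller can visit a fresh ball ahead of the reference, which is itself a tracking error. If it does not, it must commit to an input without knowing the uncertainty there. The next lemma quantifies both options.

**Lemma 5.** *Suppose Assumption 1 holds. Fix an admissible controller, a map $d_0\in\mathcal D(\bar L,b_d)$, and a nonempty fresh family at scale $\delta\le c_0h$. There is $d$ with $d-d_0\in\mathcal D(L,L\delta)$ whose closed loop satisfies*
$$\int_0^T\min\{\|e\|,\delta\}\,dt\ge c\,Lh\sum_jr_j^2.$$
*Moreover, $d=d_0$ along the closed-loop trajectory for $d_0$ on $[0,(\min_j\tau_j-2\ell)_+]$. In particular, $d=d_0$ at $x^\star(0)$.*

*Proof.* Assign to $j$ the window $[\sigma,\sigma+4\ell]\subset[0,T]$ for which $\sigma/\ell$ is an integer and $\tau_j\in[\sigma+\ell,\sigma+2\ell)$. Keep a residue class of $\sigma/\ell$ modulo $4$ that carries at least a quarter of $\sum r_j^2$. The remaining windows do not overlap. We process them in order, starting from $d_0$.

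Consider a window $[\sigma,\sigma+4\ell]$. Let $d^0$ be the current uncertainty and $x^0$ its trajectory. Call an index of this window *explored* if $x^0([0,\sigma])$ meets $\mathbb B(x_j^\star,r_j)$. Let $\mathcal U$ be the set of unexplored indices of this window, and define
$$g(x)=L\sum_{j\in\mathcal U}(r_j-\|x-x_j^\star\|)_+,\qquad d^1=d^0+g\,\iota .$$
By (P), the trajectory $x^1$ for $d^1$ equals $x^0$ up to time $\sigma$. Both receive the same input $a$ throughout the window, since $4\ell\le h$.

*Unexplored balls.* Put $\Delta=x^1-x^0$ and $G(t)=\int_\sigma^tg(x^1)$. The field $f+B(a+d^0)$ is $C$-Lipschitz, so
$$\|\dot\Delta-g(x^1)B(x^1)\iota\|\le C\|\Delta\|.$$
Gronwall's inequality gives $\|\Delta\|\le CG$ on the window. The support of $g$ lies within $C\ell$ of $x^\star(\sigma)$. Hence
$$\|\Delta(t)-G(t)B(x^\star(\sigma))\iota\|\le C_3\ell\,G(t),$$
with $C_3$ independent of $c_1$. We require $C_3\ell\le\beta/2$ and $3\beta\bar L\ell\le2$. The first condition gives $\|\Delta\|\ge\beta G/2$. The second gives $\beta G(\sigma+3\ell)/2\le\delta$, because $g\le L\delta$.

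For $i=0,1$, let $Y^i$ be the integral of $\min\{\|x^i-x^\star\|,\delta\}$ over the window. Since $G$ is nondecreasing, the triangle inequality on $[\sigma+3\ell,\sigma+4\ell]$ yields
$$Y^0+Y^1\ge\tfrac12\beta\ell\,G(\sigma+3\ell).\tag{12}$$
For $j\in\mathcal U$ and $t\in[\tau_j,\tau_j+r_j/(2V)]$, the reference is within $r_j/2$ of $x_j^\star$. Thus
$$g(x^1(t))\ge L\big(r_j/2-\min\{\|x^1(t)-x^\star(t)\|,\delta\}\big).$$
These time intervals are disjoint, because the balls are, and they lie in $[\sigma,\sigma+3\ell]$. Therefore
$$G(\sigma+3\ell)\ge\frac L{4V}\sum_{j\in\mathcal U}r_j^2-LY^1.$$
Combining this with (12) gives
$$\max\{Y^0,Y^1\}\ge c\,Lh\sum_{j\in\mathcal U}r_j^2.\tag{13}$$
Keep whichever of $d^0,d^1$ attains the maximum, and go to the next window. By (P), later choices do not alter the trajectory up to $\sigma+4\ell$.

*Explored balls.* Let $d$ be the final uncertainty and $x$ its trajectory. Suppose $j$ was explored, and let $\sigma$ be the start of its window. Since $\sigma\le\tau_j-\ell$, the reference stays at distance at least $4r_j$ from $x_j^\star$ during $[0,\sigma]$. In this period the state travels from $x^\star(0)$ into $\mathbb B(x_j^\star,r_j)$.

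The speed of the state inside $\mathbb B(x_j^\star,2r_j)$ is at most $C$, because the input is bounded. It therefore spends time at least $r_j/C$ in that ball with $\|e\|\ge2r_j$. These sets of times are disjoint for different $j$, so
$$\int_0^T\min\{\|e\|,\delta\}\,dt\ge c\sum_{j\text{ explored}}r_j^2.\tag{14}$$

Sum (13) over the windows, add (14), and use $Lh\le\bar L\bar h$. This proves the stated inequality. The added tent functions have disjoint supports, so $d-d_0\in\mathcal D(L,L\delta)$. Each vanishes along the trajectory up to the start of its window, which proves the last assertion. ∎

### C. The Minimax Tracking Error

We can now state the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the reference is regular, the start is nominal, and $T\ge h$.*

*(a) For every admissible controller and every $\delta\in(0,h]$, some $d\in\mathcal D_0$ gives*
$$\int_0^T\min\{\|e\|,\delta\}\,dt\ge c\,Lh\,\delta^2N_T(\delta).$$

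*(b) Suppose also that Assumption 4 holds and that $\bar u$ is at least the input bound of Lemma 2. Then*
$$c\,Lh\,A_h(T)\le J(T)\le C\,Lh\int_0^h\delta N_T(\delta)\,d\delta\le C\,Lh\,A_h(T)\Big(1+\log\frac Th\Big).$$
*The controller of Section III-A with $\eta=0$ meets the upper bounds for all $T$ at once.*

*Proof.* (a) Apply Lemmas 4 and 5 at scale $c_0\delta$ with $d_0=0$, and use $N_T(c_0\delta)\ge N_T(\delta)$. The resulting $d$ lies in $\mathcal D_0$ by (9).

(b) The first inequality follows from (a). The second is Theorem 1(c) with $E_0=\eta=0$. For the third, note that $\Gamma_T$ has length at most $VT$. Hence
$$\delta N_T(\delta)\le\min\{CT,\ A_h(T)/\delta\}\qquad\text{for }\delta\le h.$$
Splitting the integral at $\delta=h^2/T$ bounds it by $Ch^2+A_h(T)\log(T/h)$. Finally, $h^2\le A_h(T)$. ∎

The upper box dimension of the whole path is
$$D\triangleq\limsup_{\delta\to0}\frac{\log N_\infty(\delta)}{\log(1/\delta)}.$$

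**Corollary 1.** *Under the hypotheses of Theorem 2(b), the following hold for every $h>0$.*

*(a) If $D<2$, one admissible controller achieves $\sup_{d\in\mathcal D_0}\int_0^\infty\|e\|\,dt<\infty$.*

*(b) If $D>2$, then for every admissible controller there is $d\in\mathcal D_0$ with $\int_0^\infty\|e\|\,dt=\infty$.*

*(c) If $D>1$, then for every admissible controller there is $d\in\mathcal D_0$ for which $e$ does not decay at any exponential rate.*

*Proof.* Part (a) follows from Theorem 2(b), since $\int_0^h\delta N_\infty(\delta)\,d\delta<\infty$.

For (b) and (c), fix $1<D_1<D_2<D$. A maximal subset of $\Gamma_\infty$ with mutual distances above $2\delta$ is finite, so it lies in some $\Gamma_T$. Thus $\sup_TN_T(\delta)\ge N_\infty(2\delta)$. It follows that there are arbitrarily small $\delta$ for which $N_T(\delta)\ge\delta^{-D_2}$ for all large $T$.

Start from $d_0=0$ and $T_0=h$. At stage $i\ge1$, choose such a scale $\delta_i\le c_0h/i$ and a corresponding horizon $T_i>T_{i-1}$. Take a fresh family from Lemma 4, and discard its indices with $\tau_j<T_{i-1}+2\ell$.

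The reference lies in the $j$th ball during $[\tau_j,\tau_j+r_j/V]$, and the balls are disjoint. The discarded indices therefore satisfy $\sum r_j\le CT_{i-1}$, and hence $\sum r_j^2\le C\delta_iT_{i-1}$.

Apply Lemma 5 to the remaining family, with $d_{i-1}$ in place of $d_0$ and $2^{-i}L$ in place of $L$. If $\delta_i$ was chosen small enough, the resulting $d_i$ gives
$$\int_0^{T_i}\min\{\|e\|,\delta_i\}\,dt\ge2^{-i}Lh\big(c\,\delta_i^{2-D_2}-C\delta_iT_{i-1}\big)\ge\delta_i^{2-D_1}.\tag{15}$$
The maps $d_i$ converge uniformly to some $d\in\mathcal D_0$, which agrees with $d_i$ along the stage-$i$ trajectory up to $T_i$. By (P), the closed loop for $d$ satisfies (15) for every $i$.

If $D>2$, choose $D_1>2$. The right side of (15) then diverges, which proves (b). Exponential decay of $e$ would make the left side $O(\delta_i\log(1/\delta_i))$. This is impossible since $D_1>1$, which proves (c). ∎

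### D. Discussions

For $n=2$, $A_h(T)$ is comparable to the ordinary area of the $h$-neighborhood of the path. In every dimension, it depends only on the set $\Gamma_T$. Among references with common regularity bounds, repeating or reordering the passes over a given set thus changes $J(T)$ by at most a constant multiple of the logarithm in (1).

The result also locates the benefit of learning. The memoryless choice $\hat d_k\equiv d(x(t_k))$, $k\ge1$, has model error at most $CLh$ along $x([t_k,t_{k+2}])$. For the nominal start, the proof of Lemma 2 then gives an integrated error of at most $CLh\cdot hT$. Learning replaces $hT$ in this guarantee by $A_h(T)$, up to the logarithm. When $A_h(T)\asymp hT$, Theorem 2 shows that learning cannot improve the guarantee by more than a constant factor.

The lower bounds do not use the CCM, and they apply in particular to controllers that do not know $h$. They concern worst-case guarantees, not the expected error of a randomized controller. The upper bounds require a known delay and exact measurements. Assumptions 1 and 4 are global, whereas [1] works on a compact set with prescribed constraints.

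## V. Examples

In this section, implied constants may depend on the reference.

### A. Periodic References

For a regular periodic reference and $T$ at least one period, $N_T(\delta)\asymp1/\delta$. Under the hypotheses of Theorem 2(b), we obtain $J(T)\asymp Lh^2$, uniformly in $T$. Tracking forever costs only a constant multiple of the first lap.

### B. Quasi-Periodic References

Consider $k\ge3$ double integrators with reference positions $\cos\omega_it$, and fix $h$ and $L$. The plant is linear and controllable, so Assumption 4 holds with a constant metric. Suppose the frequencies are badly approximable:
$$\max_{i<k}\operatorname{dist}(j\omega_i/\omega_k,\mathbb Z)\ge c\,j^{-1/(k-1)}\qquad\text{for all integers }j\ge1.$$

Distinct points of $\Gamma_T$ with the same last phase are then at least $cT^{-1/(k-1)}$ apart. For large $T$, this gives $N_T(\delta)\ge cT/\delta$ when $\delta\le cT^{-1/(k-1)}$. Monotonicity in $T$ gives $N_T(\delta)\ge c\delta^{-k}$ at larger scales. The path has length $O(T)$ and lies on a $k$-torus, so
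$$N_T(\delta)\asymp\min\{T/\delta,\ \delta^{-k}\}.$$
The area and the integral in (1) have the same order, and
$$J(T)\asymp A_h(T)\asymp T^{(k-2)/(k-1)}\qquad(T\to\infty).$$
With three frequencies, the optimal integrated error grows like $\sqrt T$.

### C. The Logarithm Cannot Be Removed

Take $n=m=4$, $f=0$ and $B=M=I$, and fix $h$ and $L$. Let $x^\star(t)=(\cos t,\sin t,o(t))$, where $o(t)\in\mathbb R^2$ visits in turn the grids
$$\mathcal G_j=\{(2^{-j}+i4^{-j},\ i'4^{-j}):\ i,i'\in\{0,\dots,2^j-1\}\},\qquad j=1,2,\dots$$
Each grid is traversed column by column from right to left, alternately upward and downward, starting at its bottom right point. Every step into a point of $\mathcal G_j$ then has length $4^{-j}$. A step takes one time unit, follows a fixed smooth monotone rest-to-rest profile, and is followed by a rest of two units. This reference is regular with $v_0=1$.

Given a small $\delta$, let $k$ be the least integer with $4^{-k}\le\delta$. The stages before $k$ have total length $O(1/\delta)$. All remaining stages lie in the product of a circle and a square of side $2\sqrt\delta$. Each of these two parts is covered by $O(\delta^{-2})$ balls of radius $\delta$. Hence $A_h(T)$ is bounded in $T$.

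For large $j$, choose times spaced $8r$ apart in each rest of stage $j$, all with radius $r=4^{-j-2}$. The circle coordinates separate these points from each other and from the part of the same step and rest that is at least $\ell$ earlier. The coordinate $o$ keeps them at least $4^{-j}$ from the rest of their past, and at least $4^{-j-1}$ from every other rest. These choices therefore form a fresh family.

Each of the $4^j$ rests contributes at least $c4^{-j}$ to $\sum r^2$, and the number of stages completed by time $T-3\ell$ is of order $\log T$. Lemma 5 and Theorem 2 give
$$J(T)\asymp\log T\asymp A_h(T)\log T\qquad(T\to\infty).$$
Together with the preceding examples, this shows that both ends of (1) are attained.

## VI. Conclusions

This paper studies tracking under a known input delay for systems with a global strong CCM, exact state measurements and bounded Lipschitz matched uncertainty. For every regular reference and a nominal start, the minimax integrated error over deterministic controllers with a sufficiently large input bound equals $Lh$ times the box-counting area of the path, up to constants and one logarithm that cannot be removed. Disturbance estimation supplies the factor $h$, and learning supplies the area. The threshold for finite total error is dimension two, and exponential convergence cannot be guaranteed on any such path of dimension above one.

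Corresponding two-sided bounds for noisy measurements, unmatched uncertainty and references that stop are not proved here.
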